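# Without the Triangle Inequality: Broadcast Lower Bounds and Faster Algorithms for Distributed Facility Location

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study *non-metric facility location* on a complete bipartite network of $N$ facilities and clients. We prove that every randomized $k$-round algorithm in which each node *broadcasts* $b$ bits per round has approximation factor $\Omega(N^{1/(9k+28)}/(bk^2))$. The same bound holds for minimum dominating set in the broadcast congested clique.

We also give a randomized $N^{O(1/k)}$-approximation, for $k\le\log N/\log\log N$ and $O(\log N)$-bit costs. It takes $O(k)$ rounds in the point-to-point *CONGEST* model, $O(k)$ rounds with $N^{O(1/k)}$-bit broadcasts, and $O(k\log(k+1))$ rounds with $O(k^3\log N)$-bit broadcasts. This improves the exponent $1/\sqrt k$ of Moscibroda and Wattenhofer (*PODC 2005*) and answers a question of Pandit and Pemmaraju (*PODC 2009*). Together, the results show that a polylogarithmic approximation with polylogarithmic-size broadcasts takes $\Theta(\log N/\log\log N)$ rounds. The lower bound does not apply to point-to-point algorithms.

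**Keywords:** Facility Location, Dominating Set, Bounded Message Size, Broadcast Congested Clique, Lower Bounds.

## 1. INTRODUCTION

How good a solution can a network compute in $k$ rounds? Since the dominating set algorithm of Kuhn and Wattenhofer [15], this question has been asked of many optimization problems. The classical lower bounds [14] use the fact that a node cannot see beyond $k$ hops. They say nothing about a network of diameter 2, where the only obstacle is the size of the messages. This paper studies the question for facility location on such a network.

An instance consists of a set $F$ of $m$ facilities, a set $C$ of $n$ clients, opening costs $f_i$ and connection costs $c_{ij}$. A solution opens some facilities and connects each client to an open one. Its cost is the sum of the opening and connection costs used, and $OPT$ is the minimum cost. We do not assume the triangle inequality. Costs are non-negative integers of $O(\log N)$ bits, where $N=m+n$. We also allow $c_{ij}=\infty$, provided that $OPT$ is finite.

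The network is the complete bipartite graph on $F$ and $C$, and each side is numbered consecutively. Facility $i$ knows $f_i$, and both $i$ and $j$ know $c_{ij}$. In the *CONGEST* model a node may send a different $O(\log N)$-bit message to each neighbor in each synchronous round. In the *broadcast* model it sends one $b$-bit message to all of them. At the end, each facility must know whether it is open and each client must know its facility. An $\alpha$-approximation algorithm returns, on every instance, a solution of cost at most $\alpha\cdot OPT$ with probability at least $2/3$.

Moscibroda and Wattenhofer [17] obtained an $O(\sqrt k\,(m\rho)^{1/\sqrt k}\log N)$-approximation in $O(k)$ rounds, where $\rho$ depends on the costs. Pandit and Pemmaraju [19] gave broadcast algorithms for the metric case, including a 7-approximation in logarithmically many rounds. They asked whether the non-metric trade-off can be improved. They also recalled that lower bounds in this model are described in [17] as an "outstanding" open problem. Much faster algorithms have since been found for the metric case, on bipartite networks [13] and on cliques [6, 8]. These depend on the triangle inequality, and we know of no later improvement to the non-metric trade-off.

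**Our results.** We prove that a $k$-round broadcast algorithm with $b$-bit messages has approximation factor $\Omega(N^{1/(9k+28)}/(bk^2))$ (Theorem 6). This holds for unit opening costs, and even if nodes have shared randomness and unlimited computation. It also holds for dominating set in the *broadcast congested clique*, where each vertex of a graph knows its neighbors and hears the broadcasts of all vertices (Corollary 7).

We then give a randomized $N^{O(1/k)}$-approximation for every $k\le\log N/\log\log N$ (Theorem 13). It runs in

1. $O(k)$ rounds in the *CONGEST* model;
2. $O(k)$ rounds with broadcasts of $N^{O(1/k)}$ bits;
3. $O(k\log(k+1))$ rounds with broadcasts of $O(k^3\log N)$ bits.

The first version improves on [17] when $m=N^{\Omega(1)}$ and $k$ exceeds a sufficiently large constant. The second matches the lower bound: for $k$ between a constant and $\Theta(\log N/\log\log N)$, the least achievable product of approximation factor and broadcast size is $N^{\Theta(1/k)}$. In particular, making both polylogarithmic takes $\Theta(\log N/\log\log N)$ rounds (Corollary 14). The third comes within a factor $O(\log k)$ of the lower bound on rounds while using only polylogarithmic broadcasts.

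The lower bound is for broadcast algorithms only. With point-to-point messages and $m=n$, the network can simulate a congested clique, where lower bounds face barriers from circuit complexity [10].

The main difficulty for the lower bound is that every $c_{ij}$ is known to two nodes, and both can speak. For input shared in this way, Assadi, Kol and Zhang [3] proved $\Omega(\log\log N)$ round lower bounds for maximal independent set and approximate matching. Tight trade-offs for covering problems are known when the elements are not parties to the protocol. Assadi and Khanna [2] treat distributed maximum coverage, and Chakrabarti and Wirth [9] and Assadi and Sundaresan [4] treat streaming set cover.

From [4, 9] we take the idea of encoding pointer chasing [18] by sets, each of which leaves a hole for the next one to fill. Algebraic set systems are used for this purpose in [9], and pointers that no single player knows appear in [1]. Our contribution is a pointer chasing game in which each pointer is split among many players, together with an embedding of it that accounts for the messages of both facilities and clients.

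Our algorithm uses the greedy rule with geometrically spaced thresholds, as do [9, 15, 17]. Its point-to-point version also uses the sample-and-prune idea from MapReduce algorithms [12, 16]. The new part is a procedure that completes a whole threshold from short random reports.

## 2. THE LOWER BOUND

### 2.1 Background

Suppose that the nodes are divided among several players. Once the opening costs are announced, each player can solve the problem optimally for its own clients, at cost at most $OPT$. A reduction that rules out factor $\alpha$ therefore needs more than $\alpha$ players. (Efron, Grossman and Khoury [11] use many players to pass a similar barrier for independent sets.)

Our players hold correlated inputs. We handle the correlation by erasing a few input symbols at random, in the spirit of information-theoretic arguments for disjointness and distributed estimation [5, 7]. We use two standard facts about relative entropy $D$, measured in nats.

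* **(F1)** Let $\mu=\prod_u\mu_u$ be a product distribution and let $\nu=\mu(\cdot\mid R)$. Then $\ln(1/\mu(R))=D(\nu\|\mu)\ge\sum_uD(\nu_u\|\mu_u)$.
* **(F2)** If $\delta'\le\delta$, then $D(\mathrm{Ber}(\delta')\|\mathrm{Ber}(\delta))\ge(\delta-\delta')^2/(2\delta)$.

### 2.2 Shared Pointer Chasing

Let $\ell\ge2$, let $q\ge 2$ be a power of two, and put
$$d=9\ell+7,\qquad M=q^d,\qquad \delta=\frac1{100\ell},\qquad \eta=\frac1{10q}.$$
Let $V$ be the set of the $M$ polynomials of degree less than $d$ over $\mathbb F_q$. Call $v\in V$ *accepting* if its coefficient of degree $d-1$ lies in a fixed half of $\mathbb F_q$.

Choose independent uniformly random functions $\theta_1,\dots,\theta_\ell:V\to V$, and write $\theta$ for the whole list. Fix $v_1\in V$ and set $v_{h+1}=\theta_h(v_h)$. An *entry* is a pair $(h,v)$ with $1\le h\le\ell$ and $v\in V$. The entries on the path are $u_h=(h,v_h)$.

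There is one player for each $g\in\mathbb F_q$. Its *share* $T_g(h,v)$ of an entry is the value of the polynomial $\theta_h(v)$ at $g$. Its input $X_g$ is the table $T_g$ with each entry replaced by $\bot$ with probability $\delta$, independently over all entries and players.

In each round the players broadcast simultaneously. After $\ell-1$ rounds, the transcript must determine whether $v_{\ell+1}$ is accepting. Fix a deterministic protocol with messages of fixed lengths, in which each player sends at most $B$ bits in total.

Let $\Pi_t$ be the transcript of the first $t$ rounds. For a $t$-round transcript $\pi$, let $R_g(\pi)$ be the set of inputs on which $g$ sends the message recorded in $\pi$ in each round, given the earlier rounds of $\pi$. Then $\Pi_t=\pi$ if and only if $X_g\in R_g(\pi)$ for all $g$.

Given $\theta$, the inputs are independent. Let $\mu_g$ be the conditional distribution of $X_g$, and let $\mu_g^u$ be $\mu_g$ conditioned on entry $u$ being erased. Both depend only on $T_g$. We say that $g$ *exposes* $u$ after $t$ rounds if
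$$\mu_g^u(R_g(\Pi_t))<(1-\eta)\,\mu_g(R_g(\Pi_t)).$$
Informally, the messages of $g$ give evidence that $u$ was not erased.

**LEMMA 1.** *Fix $\theta$, $t$, a player $g$, and arbitrary inputs for the other players. If $X_g\sim\mu_g$, the expected number of entries that $g$ exposes after $t$ rounds is at most $2B\ln2/(\delta\eta^2)$.*

PROOF. Under $\mu_g$, the input is equivalent to its vector of independent erasure bits. Let $R=R_g(\Pi_t)$. Conditioned on $R$, entry $u$ is erased with probability $\delta\mu_g^u(R)/\mu_g(R)$. For an exposed entry this is less than $(1-\eta)\delta$. By (F1) and (F2), at most $\frac{2}{\delta\eta^2}\ln(1/\mu_g(R))$ entries are exposed.

With the other inputs fixed, the messages of $g$ determine the transcript. The sets $R$ that occur therefore partition the inputs of $g$ into at most $2^B$ parts. The expectation of $\ln(1/\mu_g(R))$ is the entropy of this partition, which is at most $B\ln2$. $\square$

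Let $G_t$ be the event that no player exposes $u_t$ after $t-1$ rounds. For a set $Z$ of players, let $\Pr_{t,Z}$ refer to the modified experiment in which $u_t$ is always erased for the players in $Z$. The next lemma says that an unexposed entry can be erased at little cost.

**LEMMA 2.** *If an event $A$ is determined by $\theta$, $\Pi_{t-1}$ and the inputs of the players outside $Z$, then $\Pr[A\wedge G_t]\le\frac{10}9\Pr_{t,Z}[A]$.*

PROOF. Fix $\theta$, which fixes $u_t$. The probability that $\Pi_{t-1}=\pi$ and that $X_g=x_g$ for all $g\notin Z$ is
$$\prod_{g\notin Z}\mu_g(x_g)\,\mathbf 1[x_g\in R_g(\pi)]\;\cdot\;\prod_{g\in Z}\mu_g(R_g(\pi)).$$
In the modified experiment, $\mu_g^{u_t}$ replaces $\mu_g$ in the second product. If $(\theta,\pi)$ satisfies $G_t$, the modified probability is at least $(1-\eta)^q\ge9/10$ times the original. Sum over the outcomes in $A\wedge G_t$ and average over $\theta$. $\square$

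**LEMMA 3.** *The protocol is correct with probability at most $\frac59+2\cdot10^4\,\ell^2q^4B/M$.*

PROOF. Fix $t<\ell$ and a player $g$. Let $A$ be the event that $g$ exposes $u_{t+1}$ after $t$ rounds, and let $Z$ contain all the other players. Messages are simultaneous, so $R_g(\Pi_t)$ is determined by $\Pi_{t-1}$ and $X_g$. Hence Lemma 2 applies to $A$.

In the experiment $\Pr_{t,Z}$, condition on all erasure bits, on all values of $\theta$ except $\theta_t(v_t)$, and on the single share $v_{t+1}(g)$. This fixes $T_g$. It also fixes every input, because the other shares of $u_t$ are erased. So it fixes the set of entries exposed by $g$.

On the other hand, $v_t$ depends only on $\theta_1,\dots,\theta_{t-1}$. Thus $v_{t+1}$ is still uniform among the $M/q$ polynomials with the given value at $g$. By Lemma 1,
$$\Pr\nolimits_{t,Z}[A]\le\frac qM\cdot\frac{2B\ln2}{\delta\eta^2}.$$
Applying Lemma 2 and summing over the $q$ players gives
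$$\Pr[G_t\wedge\neg G_{t+1}]\le2\cdot10^4\,\ell q^4B/M.$$
The event $G_1$ always holds, so $\Pr[\neg G_\ell]\le2\cdot10^4\,\ell^2q^4B/M$.

Finally, let $Z$ contain all players. Under $\Pr_{\ell,Z}$ the inputs are independent of $v_{\ell+1}$, so the answer is correct with probability $1/2$. By Lemma 2, in the original experiment the probability that the answer is correct and $G_\ell$ holds is at most $5/9$. $\square$

### 2.3 The Construction

We now turn the players' inputs into an instance with $f_i=1$ and $c_{ij}\in\{0,\infty\}$. We say that $i$ *covers* $j$ if $c_{ij}=0$. Each player's table must be much larger than the number of nodes that depend on it. We arrange this by storing $q^6$ entries in a single facility.

Write each $v\in V$ as $v=[a(v),x(v)]$. Here $a(v)$ is the polynomial formed by the lowest $d-6$ coefficients, and $x(v)\in\mathbb F_q^6$ lists the remaining six. The *graph* of a polynomial $a$ is the set $\{(\xi,a(\xi)):\xi\in\mathbb F_q\}$.

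The nodes are as follows.

* A *client* is a tuple $(g,e,(x_h,y_h,z_h)_{h=1}^\ell)$ with $g,e,z_h\in\mathbb F_q$, $x_h\in\mathbb F_q^6$ and $y_h\in\mathbb F_q^2$.
* A *public* facility $P(e,h,v)$ has $e\in\mathbb F_q$, $1\le h\le\ell+1$ and $v\in V$. For $h=1$ we include only $v=v_1$. For $h=\ell+1$ we include only accepting $v$.
* A *private* facility $Q(g,h,a)$ has $g\in\mathbb F_q$, $1\le h\le\ell$ and a polynomial $a$ of degree less than $d-6$.

A facility covers the client $(g,e,(x_h,y_h,z_h)_h)$ exactly when the client *enters* it and does not *leave* it, according to the following rules.

| Facility | The client enters if | The client leaves if |
|---|---|---|
| $P(e',h,v)$ | $e'=e$, and either $h=1$ or $z_{h-1}=v(g)$ | $h\le\ell$, $x_h=x(v)$, and $y_h$ is on the graph of $a(v)$ |
| $Q(g',h,a)$ | $g'=g$, and $y_h$ is on the graph of $a$ | $X_g(h,[a,x_h])=z_h$ |

Every client is covered by some $P(e,\ell+1,v)$, because some accepting $v$ has $v(g)=z_\ell$. So $OPT$ is finite.

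Player $g$ *owns* the clients and private facilities whose first coordinate is $g$. These are $(\ell+1)M/q^6$ nodes, and all their connection costs are determined by $X_g$. The connection costs of the public facilities do not depend on any input.

### 2.4 Analysis

**LEMMA 4.** *If $v_{\ell+1}$ is accepting, then $OPT\le(2\ell+1)q$.*

PROOF. Open $P(e,h,v_h)$ for all $e$ and $h\le\ell+1$, and $Q(g,h,a(v_h))$ for all $g$ and $h\le\ell$. Suppose that some client is uncovered, so that it leaves every open facility it enters.

The client enters $P(e,1,v_1)$. If it enters and leaves $P(e,h,v_h)$, then $x_h=x(v_h)$ and it enters $Q(g,h,a(v_h))$. It leaves this facility too, so $z_h=X_g(h,v_h)=v_{h+1}(g)$. Hence it enters $P(e,h+1,v_{h+1})$. By induction it enters $P(e,\ell+1,v_{\ell+1})$, which no client leaves. This is a contradiction. $\square$

Call a player *intact* if none of $u_1,\dots,u_\ell$ is erased in its input.

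**LEMMA 5.** *Let $\sigma>0$ satisfy $4\sigma d\le q$. If $v_{\ell+1}$ is not accepting and more than $q/2$ players are intact, then $OPT>\sigma q$.*

PROOF. Let $S$ be a set of at most $\sigma q$ facilities. We construct a client that $S$ does not cover. Choose $e$ such that $S$ contains at most $\sigma$ facilities $P(e,\cdot,\cdot)$. Then choose $g$ such that

1. $g$ is intact;
2. $S$ contains at most $4\sigma$ facilities $Q(g,\cdot,\cdot)$;
3. $v(g)\ne v_h(g)$ whenever $P(e,h,v)\in S$ and $v\ne v_h$.

Two distinct polynomials in $V$ agree at fewer than $d$ points. The three conditions therefore exclude fewer than $q/2$, $q/4$ and $\sigma d\le q/4$ players respectively, so $g$ exists.

For each $h$, set $x_h=x(v_h)$ and $z_h=v_{h+1}(g)$. Choose $y_h$ on the graph of $a(v_h)$ and off the graph of every other $a$ with $Q(g,h,a)\in S$. This excludes fewer than $4\sigma d\le q$ points, so $y_h$ exists.

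The only facilities of $S$ that this client can enter are those of the form $P(e,h,v_h)$ or $Q(g,h,a(v_h))$. Here $h\le\ell$, because $P(e,\ell+1,v_{\ell+1})$ does not exist. The client leaves the first kind by the choice of $x_h$ and $y_h$. It leaves the second kind because $g$ is intact. $\square$

**Theorem 6.** *Let $k,b\ge1$. Every $k$-round $\alpha$-approximation algorithm with $b$-bit broadcasts, for instances with $m=n=N/2$, satisfies*
$$\alpha\ \ge\ \frac{N^{1/(9k+28)}}{2000\,b\,(k+2)^2}.$$
*This holds even if $f_i=1$ and $c_{ij}\in\{0,\infty\}$, the nodes have shared randomness and unlimited computation, and every node hears every broadcast.*

PROOF. Let $\ell=k+2$ and $\sigma=\alpha(2\ell+1)$. Let $q$ be the least power of two with $q\ge1000\,\alpha b\ell^2$. Then $4\sigma d\le192\,\alpha\ell^2\le q$. If the theorem fails, then $N\ge q^{9k+28}=q^{9\ell+10}$.

The construction has $q^{9\ell+2}$ clients and at most $(2\ell+1)qM\le q^{9\ell+9}$ facilities. Pad each side to $N/2$ nodes. The added clients are covered by all facilities, and the added facilities cover only the added clients. This leaves $OPT$ unchanged, and the inputs of the added nodes are fixed.

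The players simulate the algorithm using public coins. In each round, player $g$ broadcasts the messages of the nodes it owns. The other nodes have fixed inputs, so every player can compute their messages from the coins and the earlier rounds. In one extra round, the players announce which of their facilities are open. The answer is "accepting" if at most $\sigma q$ facilities are open in total. This protocol has $k+1=\ell-1$ rounds, and
$$B\le(\ell-1)(\ell+1)\,bM/q^6\le\ell^2bM/q^6.$$

A player fails to be intact with probability at most $\ell\delta=1/100$. By Markov's inequality, more than $q/2$ players are intact with probability at least $49/50$. If this happens and the algorithm succeeds, the answer is correct by Lemmas 4 and 5. So the protocol is correct with probability at least $\frac{49}{50}\cdot\frac23>0.65$. By averaging, this remains true for some fixed choice of the coins.

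However, Lemma 3 bounds this probability by
$$\frac59+\frac{2\cdot10^4\,\ell^4b}{q^2}\le\frac59+0.02<0.58,$$
a contradiction. $\square$

**COROLLARY 7.** *The bound of Theorem 6 holds for minimum dominating set on $N$-vertex graphs, $N$ even, in the broadcast congested clique.*

PROOF. Join every facility to the clients it covers and to all other facilities. Every cover is then a dominating set. Conversely, replacing each client of a dominating set by a facility that covers it gives a cover that is no larger. So the two optima are equal. The added edges do not depend on the inputs, and the same simulation applies. $\square$

## 3. THE $O(k)$-ROUND ALGORITHM

Notation in this section is independent of Section 2. Let $N$ be sufficiently large, let $1\le k\le\log N/\log\log N$, and put $\gamma=\lceil N^{1/k}\rceil$. Then $k\le\log N\le\gamma$, and $\mathrm{poly}(\gamma)=N^{O(1/k)}$. A *word* is $O(\log N)$ bits.

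Let $\Lambda=c_0\ln N$ for a large constant $c_0$. We apply Chernoff bounds to polynomially many events, each of which fails with probability $N^{-\Omega(c_0)}$. All of them therefore hold together with high probability. If a bound on a sample size or a message length is violated, the algorithm aborts.

### 3.1 Overview of the Algorithm

Let $\beta=\max_j\min_i(f_i+c_{ij})$. Then $\beta\le OPT$, and all nodes can learn $\beta$ in three broadcast rounds. A client *serves itself* by opening a facility that minimizes $f_i+c_{ij}$ and connecting to it, at cost at most $\beta$. If $\beta=0$, all clients do this. So assume that $\beta>0$.

For $0\le r\le2k$, let $\tau_r=\beta\gamma^{r-2k}$. Let $U^r$ be the set of clients that have no open facility within connection cost $\tau_r$, and let
$$B_i^r=\{j\in U^r:c_{ij}\le\tau_r\}.$$
These sets only shrink as facilities are opened.

---

**Algorithm 1** Outline

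1. Open every facility with $f_i\le\beta/N$.
2. For $h=1,\dots,2k$, run phase $h$. It opens facilities so that
$$|B_i^r|\le f_i/\tau_h\qquad\text{for all }i\text{ and all }r\ge h.\tag{1}$$
3. The clients of $U^{2k}$ serve themselves. Every other client connects to its nearest open facility.

---

Condition (1) holds for $h=0$ after Step 1. Indeed, an open facility has $B_i^r=\emptyset$, and any other has $f_i/\tau_0\ge N$.

At the start of phase $h$ we form *classes*. For $r\ge h$ and a power of two $z$, class $(r,z)$ consists of the facilities with $|B_i^r|>f_i/\tau_h$ and $z\le|B_i^r|<2z$. A facility belongs to at most $2k$ classes.

Within a non-empty class, we write $U$ and $B_i$ for the sets $U^r$ and $B_i^r$ *as they were at the start of the phase*. Put $\kappa=|U|/z\ge1$. A client of $U$ is *covered* once it has an open facility within cost $\tau_r$. A member $i$ of the class is *finished* once at most $|B_i|/\gamma$ clients of $B_i$ are uncovered. In particular, an open facility is finished.

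**LEMMA 8.** *Let $P\ge1$. Suppose that every phase finishes all members of all classes, and opens at most $P\kappa$ members on behalf of each class. Then the solution costs $O(P\gamma k^2\log N)\cdot OPT$.*

PROOF. Since $\tau_h=\gamma\tau_{h-1}$, finishing all classes takes (1) from $h-1$ to $h$.

Suppose that (1) holds for $h$. In an optimal solution, each client of $U^h$ either has connection cost above $\tau_h$, or lies in $B_i^h$ for a facility $i$ opened by that solution. Since $\tau_h|B_i^h|\le f_i$, we obtain
$$\tau_h|U^h|\le OPT.\tag{2}$$

In phase $h$, a member of class $(r,z)$ has $f_i<2z\tau_h$, and $U\subseteq U^{h-1}$ at the start of the phase. By (2), the openings for this class cost at most $2P\tau_h|U|\le2P\gamma\cdot OPT$. There are $O(k^2\log N)$ classes over all phases.

Step 1 costs at most $\beta$. The clients that serve themselves cost at most $\beta|U^{2k}|\le OPT$. A client whose nearest open facility has cost in $(\tau_h,\tau_{h+1}]$ lies in $U^h$, so by (2) such clients pay at most $\gamma\cdot OPT$ in total for each $h<2k$. The remaining clients pay at most $n\tau_0\le\beta$. $\square$

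### 3.2 The Thinning Phase

#### 3.2.1 Motivation

A client that lies in many of the sets $B_i$ is covered by a few random facilities. Once such clients are covered, most facilities are finished, and the argument can be repeated on the others. Done directly, this needs about $k$ rounds per phase and $k^2$ rounds in all.

We instead let a single node carry out the repetitions in its own memory. It does not know which facilities would remain unfinished, so it keeps a weight for each. The total weight falls much faster than the weight of any unfinished facility can. Moreover, each weight is the probability that a short random tuple of clients passes a test, so the facilities need only send such tuples.

#### 3.2.2 The Thinning Algorithm

Fix a class with $a$ unfinished members. The index $i$ ranges over these members. Let $s=\gamma\Lambda$. If $z<s$, let $\lambda=1$. Otherwise let $\lambda$ be the least number in $\{1,\frac12,\frac14,\dots\}$ with $\lambda z\ge s$. In both cases $\lambda z<2s$.

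Draw independent samples $U_1,\dots,U_k$ of $U$, each containing every client independently with probability $\lambda$. Let $S_{i,t}=B_i\cap U_t$. With high probability, for all $i$ and $t$,
$$\lambda|B_i|/2\le|S_{i,t}|\le2\lambda|B_i|<8s,\qquad|U_t|\le2\lambda|U|.\tag{3}$$

Put $\Gamma=(4\gamma)^2$, $W_t=a/\Gamma^t$ and $H_t=W_t/(4\lambda|U|)$.

---

**Algorithm 2** Thinning, with $T\le k$ steps

Set $w_i^0=1$ for all $i$. For $t=1,\dots,T$:

1. Define the *load* of $j\in U_t$ as $L_t(j)=\sum_{i:\,j\in B_i}w_i^{t-1}/|S_{i,t}|$.
2. Label each $j\in U_t$ *heavy* or *light*, so that heavy clients have $L_t(j)\ge H_t/2$ and light clients have $L_t(j)\le2H_t$.
3. Open each $i$ independently with probability $\min\{1,\,16\Lambda\kappa\,w_i^{t-1}/W_t\}$.
4. Let $w_i^t$ be $w_i^{t-1}$ times the fraction of $S_{i,t}$ that is light.

---

The algorithm is executed by a node that knows $a$ and $|U|$ and has received one of two kinds of reports from the facilities.

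A *full report* lists $S_{i,1},\dots,S_{i,k}$. The receiver computes all weights and loads, and labels $j$ heavy if $L_t(j)\ge H_t$.

A *short report at rate $p$* is formed as follows. For each $t\le k$, with probability $p$, facility $i$ includes a tuple $(j_1,\dots,j_t)$ in which each $j_e$ is uniform in $S_{i,e}$. All choices are independent, including those for different tuples. The tuple *passes* if, for every $e<t$, client $j_e$ was labeled light in step $e$.

Given short reports, the receiver labels $j$ heavy in step $t$ if at least $pH_t$ passing $t$-tuples end in $j$. It opens the sender of each passing $t$-tuple with probability $16\Lambda\kappa/(pW_t)$. It never computes the weights, which are then used only in the analysis.

In either kind of report, each sample or tuple carries a fresh random word, which the receiver uses for the corresponding opening decision. Thus all receivers of the same reports make the same decisions. Probabilities are rounded up to the precision of a word. This adds at most 1 to the expected number of openings in a step, and we ignore it below. A full report has $O(sk)$ words and a short report has $O(k^2)$ words.

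#### 3.2.3 Analysis

**LEMMA 9.** *Suppose that $pW_T\ge16s\Lambda\kappa$. Then short reports implement Line 3 of Algorithm 2, and with high probability their labels satisfy Line 2.*

PROOF. Fix $t\le T$. Condition on $U_1,\dots,U_t$ and on all tuples of length less than $t$. This fixes the earlier labels, and hence the weights $w_i^{t-1}$.

Facility $i$ now sends a passing $t$-tuple with probability $pw_i^{t-1}$, independently of the other facilities. By hypothesis $16\Lambda\kappa/(pW_t)\le1$, so $i$ is opened with the probability required by Line 3.

The number of passing $t$-tuples that end in $j$ is a sum of independent indicators with mean $pL_t(j)$. It is compared with
$$pH_t=\frac{pW_t}{4\lambda z\kappa}\ge\frac{16s\Lambda\kappa}{8s\kappa}=2\Lambda.$$
By Chernoff bounds, with high probability $j$ is light if $L_t(j)<H_t/2$ and heavy if $L_t(j)>2H_t$. $\square$

**LEMMA 10.** *With high probability, Algorithm 2 opens $O(T\Gamma\Lambda\kappa)$ facilities and leaves at most $a/(4\gamma)^T$ members unfinished. This holds for full reports, and for short reports under the hypothesis of Lemma 9.*

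PROOF. We may assume (3) and the guarantee of Line 2. The total weight is initially $W_0$, and after step $t$ it is
$$\sum_iw_i^t=\sum_{j\in U_t\text{ light}}L_t(j)\le2H_t|U_t|\le W_t.\tag{4}$$
Hence step $t$ opens at most $16\Gamma\Lambda\kappa$ facilities in expectation, and $O(\Gamma\Lambda\kappa)$ with high probability.

Call a client $j\in U$, sampled or not, *popular* in step $t$ if
$$\sum_{i:\,j\in B_i}w_i^{t-1}\ge\frac{W_t}{16\kappa}.$$
Line 3 leaves a popular client uncovered with probability at most $e^{-\Lambda}$. So with high probability all popular clients are covered. Also, every heavy client is popular, because by (3) its sum is at least $(H_t/2)(\lambda z/2)=W_t/(16\kappa)$.

Let $D_{i,t}$ be the set of clients of $B_i$ that are not popular in step $t$. It depends only on the earlier samples and the shorter tuples, so it is independent of $U_t$. Either $\lambda=1$ or $\lambda|B_i|/\gamma\ge\Lambda$. Therefore, with high probability, for all $i$ and $t$,
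$$|D_{i,t}|>|B_i|/\gamma\quad\Longrightarrow\quad|D_{i,t}\cap U_t|\ge\lambda|B_i|/(2\gamma).$$

Suppose that $i$ is unfinished at the end. Its uncovered clients were never popular, so the left side holds for every $t\le T$. The clients of $D_{i,t}\cap U_t$ are light, and by (3) they form at least a $1/(4\gamma)$ fraction of $S_{i,t}$. Hence $w_i^T\ge(4\gamma)^{-T}$. By (4), there are at most $W_T(4\gamma)^T=a/(4\gamma)^T$ such members. $\square$

**COROLLARY 11.** *Let $K_p=16s\Lambda\Gamma/p$. For a suitable choice of $T$, a call of Algorithm 2 has the following properties with high probability.*

* *It opens at most $\mathrm{poly}(\gamma)\cdot\kappa$ facilities.*
* *With full reports, it finishes the class.*
* *With short reports at rate $p$, it leaves at most $\sqrt{aK_p\kappa}$ members unfinished.*

PROOF. For full reports take $T=k$, and note that $a<(4\gamma)^k$.

For short reports, take $T=0$ if $a<K_p\kappa$; the claim is then trivial. Otherwise take the largest $T$ with $W_T\ge K_p\kappa/\Gamma$. This inequality is the hypothesis of Lemma 9. We have $1\le T\le k$, and $W_T<K_p\kappa$ by maximality. The bound of Lemma 10 equals $\sqrt{aW_T}$, which is less than $\sqrt{aK_p\kappa}$. $\square$

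### 3.3 Putting the Pieces Together

In the broadcast model, every client receives all reports. In the *CONGEST* model we send them to a *leader*. The leader is facility 1 if $m\le n$ and client 1 otherwise, so it has at least $N/2$ neighbors.

**LEMMA 12.** *Suppose that each facility holds at most $n$ words, and that there are $O(N)$ words in total. In $O(1)$ CONGEST rounds the leader can collect them all and return one word to each facility.*

PROOF. The facilities send their word counts to client 1, which returns prefix sums. This numbers the words so that each facility holds an interval. Word $x$ is then sent to client $1+(x\bmod n)$, which takes one round.

If $m\le n$, each client now holds $O(1)$ words and forwards them to the leader. Otherwise word $x$ is forwarded to facility $1+(x\bmod m)$. Each facility receives $O(1)$ words and forwards them to the leader.

A leader that is a client replies directly. A leader that is a facility replies to facility $i$ through client $i$. $\square$

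**Theorem 13.** *For $1\le k\le\log N/\log\log N$ and $O(\log N)$-bit costs, an $N^{O(1/k)}$-approximation to non-metric facility location can be computed with high probability, using polynomial local computation,*

1. *in $O(k)$ rounds of the CONGEST model;*
2. *in $O(k)$ rounds with broadcasts of $N^{O(1/k)}$ bits;*
3. *in $O(k\log(k+1))$ rounds with broadcasts of $O(k^3\log N)$ bits.*

PROOF. By Lemma 8, it suffices to implement each phase with $P=\mathrm{poly}(\gamma)$. All classes are processed in parallel.

*Announcements.* Before and after each call of Algorithm 2, every client broadcasts the cost of its nearest open facility. From this, a facility knows its sets $B_i$, all the sizes $|U|$, and the classes in which it is unfinished. It broadcasts the list of these classes, using $O(k\log\log N)=O(\log N)$ bits. Every client then knows $a$ for each class.

To draw the samples for a call, each client tosses fresh fair coins until it has seen $k$ heads, and broadcasts the outcomes. This is $O(\log N)$ bits with high probability. In a class with $\lambda=2^{-e}$, a client of $U$ belongs to $U_t$ if its $t$-th head is immediately preceded by at least $e$ tails. Different classes use the same coins, which is harmless because we only take union bounds over classes.

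*Part 2.* Each phase makes one call with full reports. A facility broadcasts its at most $2k$ reports together with the sizes $|U|$, which is $\mathrm{poly}(\gamma)$ bits. Every client executes Algorithm 2, and so learns which facilities are open. Corollary 11 gives $P=\mathrm{poly}(\gamma)$. At the very end, each client broadcasts the facility it uses, and the facilities so named declare themselves open.

*Part 3.* Proceed as in Part 2, but make $\lceil\log k\rceil$ calls per phase with short reports at rate 1. Messages have $O(k^3)$ words. The ratio $a/(K_1\kappa)$ is at most $N$ initially, and each call reduces it to at most its square root. It therefore ends at most $N^{1/k}\le\gamma$. We then open the at most $\gamma K_1\kappa$ unfinished members. Again $P=\mathrm{poly}(\gamma)$.

*Part 1.* Let $R=\mathrm{poly}(\gamma)$ be $2k$ times an upper bound on the number of words in a report of either kind. Each word is tagged with its sender, class and position, and still has $O(\log N)$ bits. If $n<R$, all clients serve themselves, at cost at most $n\beta\le R\cdot OPT$. So assume that $n\ge R$.

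The $O(\log^2N)$ values $a$ and $|U|$ are each known to a whole side of the network. The leader obtains those it lacks in one round, each from a different neighbor. It executes Algorithm 2, collecting reports and returning decisions by Lemma 12. Facilities that open then inform the clients.

Each phase makes two calls. The first uses short reports at rate $p=1/R$. The class sizes sum to at most $2km$, so the reports contain at most $m$ words in expectation. Tuples are included independently and have $O(k)$ words each. Hence the total is $O(m+k\log N)=O(N)$ with high probability.

Suppose that a class had $a$ unfinished members before this call and has $a'$ after it. If $a'\le RK_p\kappa$, the leader tells all of them to open. Otherwise Corollary 11 gives
$$(a')^2\le aK_p\kappa<aa'/R,$$
so $a'<a/R$. The classes of this second kind therefore have at most $2km/R$ unfinished members in total, and their full reports contain at most $m$ words. A second call, with these reports, finishes them. Since $RK_p=\mathrm{poly}(\gamma)$, we again have $P=\mathrm{poly}(\gamma)$. $\square$

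**COROLLARY 14.** *The following hold for non-metric facility location with $m=n$ in the broadcast model, and for minimum dominating set in the broadcast congested clique.*

1. *There are constants $k_0,c>0$ such that, for $k_0\le k\le c\log N/\log\log N$, the least value of $\alpha b$ over $k$-round $\alpha$-approximation algorithms with $b$-bit messages is $N^{\Theta(1/k)}$.*
2. *For every sufficiently large constant $c'$, a $(\log N)^{c'}$-approximation with $(\log N)^{c'}$-bit messages has randomized round complexity $\Theta(\log N/\log\log N)$.*

PROOF. The lower bounds follow from Theorem 6 and Corollary 7; for dominating set with odd $N$, add one more padding client. In the first claim, the factor $2000(k+2)^2$ is absorbed by $N^{\Omega(1/k)}$ when $c$ is small.

The upper bounds follow from Theorem 13(2), with parameter $\Theta(k)$ in the first claim and $\lfloor\log N/\log\log N\rfloor$ in the second. For dominating set, each vertex simulates a facility of cost 1 and a client. The connection cost is 0 within a closed neighborhood and $\infty$ otherwise. $\square$

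## 4. CONCLUSIONS

For non-metric facility location, the exponent $1/\sqrt k$ in the trade-off between rounds and approximation can be replaced by $O(1/k)$. For broadcast algorithms, $1/k$ is the right order of the exponent when the approximation factor and the message size are counted together. We have not tried to optimize the constants in the exponents.

Two gaps remain in the broadcast model. With polylogarithmic messages, our upper and lower bounds on the number of rounds can differ by a factor $O(\log k)$. Also, our broadcasts have $O(\log N)$ bits only when $k$ is constant, with a hidden factor that depends on $k$. We do not know the trade-off when the broadcast size is a fixed multiple of $\log N$ and $k$ grows.

The point-to-point model is open on the other side. Can a polylogarithmic approximation be computed there in $o(\log N/\log\log N)$ rounds? By Theorem 6, any such algorithm must make essential use of sending different messages to different neighbors.

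## 5. REFERENCES

[1] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019.

[2] S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. In *SODA*, 2018.

[3] S. Assadi, G. Kol, and Z. Zhang. Rounds vs communication tradeoffs for maximal independent sets. In *FOCS*, 2022.

[4] S. Assadi and J. Sundaresan. Settling the pass complexity of streaming set cover. arXiv:2610.01007, 2026.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[6] A. Berns, J. Hegeman, and S. V. Pemmaraju. Super-fast distributed algorithms for metric facility location. In *ICALP*, 2012.

[7] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

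[8] M. Cambus, F. Kuhn, S. Pai, and J. Uitto. Time and space optimal massively parallel algorithm for the 2-ruling set problem. In *DISC*, 2023.

[9] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. In *SODA*, 2016.

[10] A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. In *PODC*, 2014.

[11] Y. Efron, O. Grossman, and S. Khoury. Beyond Alice and Bob: Improved inapproximability for maximum independent set in CONGEST. In *PODC*, 2020.

[12] N. J. A. Harvey, C. Liaw, and P. Liu. Greedy and local ratio algorithms in the MapReduce model. In *SPAA*, 2018.

[13] J. Hegeman and S. V. Pemmaraju. A super-fast distributed algorithm for bipartite metric facility location. In *DISC*, 2013.

[14] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *J. ACM*, 63(2), 2016.

[15] F. Kuhn and R. Wattenhofer. Constant-time distributed dominating set approximation. In *PODC*, 2003.

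[16] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, 2013.

[17] T. Moscibroda and R. Wattenhofer. Facility location: Distributed approximation. In *PODC*, 2005.

[18] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1), 1993.

[19] S. Pandit and S. Pemmaraju. Return of the primal-dual: Distributed metric facility location. In *PODC*, 2009.
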